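\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Stability restored by a lag is not global in the mining--processing model when one self-limitation is weak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lotka--Volterra system with lagged self-limitation that models a mining and a processing industry. As the lag grows, the equilibrium can lose and regain stability many times. We prove that the regained stability is not global if at least one of the two self-limitation rates is at most a fixed absolute fraction of the natural frequency. For every lag in the $k$-th window of restored stability there are then at least $k/2$ periodic orbits. This covers May's delayed predator--prey model for all values of its coefficients. For arbitrary coefficients the same holds once $k$ exceeds an absolute constant, and one of the orbits lies within relative distance $C/\sqrt{k}$ of the equilibrium, with $C$ absolute. The main step is a nonexistence theorem that prevents Hopf branches with opposite crossing directions from joining before the end of the window.
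\end{abstract}

\section{Introduction}

Kirjanen, Malafeyev and Redinskikh \cite{KMR} describe the mined resource $P$ and the output $Q$ of a processing industry by the system
\begin{equation}\label{model}
\begin{aligned}
P'(t)&=(a-eP(t-h)-bQ(t))P(t),\\
Q'(t)&=(-c+dP(t)-fQ(t-h))Q(t),
\end{aligned}
\end{equation}
where $h$ is the lag between deliveries. We assume throughout that $a,b,c,d>0$, $e,f\ge0$, $e+f>0$ and $ad>ce$. The case $f=0$ is May's predator--prey model with delayed logistic prey \cite{May}. The positive equilibrium is
\[
P^*=\frac{af+bc}{bd+ef},\qquad Q^*=\frac{ad-ce}{bd+ef}.
\]
Put
\[
\alpha=eP^*,\quad \beta=bQ^*,\quad \gamma=dP^*,\quad \delta=fQ^*,\quad \omega_0=\sqrt{\beta\gamma}.
\]
Thus $\alpha,\delta$ are the self-limitation rates and $\omega_0$ is the natural frequency. Write $\tilde u(t)=u(t-h)$. In the variables $x=\log(P/P^*)$, $y=\log(Q/Q^*)$ the system becomes
\begin{equation}\label{log}
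x'=-\alpha\tilde p-\beta q,\qquad y'=\gamma p-\delta\tilde q,\qquad p=\exp x-1,\quad q=\exp y-1.
\end{equation}

The purpose of \cite{KMR} is to find the lags for which the two industries settle into balance. Its notable conclusion is that a larger lag can restore stability that has been lost. This conclusion rests on the linearization. We ask whether the restored equilibrium attracts all positive solutions.

The answer is no whenever $\min(\alpha,\delta)\le\eta\omega_0$, where $\eta>0$ is an absolute constant. In particular it is no for all coefficients with $ef=0$. For arbitrary coefficients it is no in every restored window whose number $k$ exceeds an absolute constant, and there the basin of attraction has relative radius at most $C/\sqrt k$. The precise statement is Theorem~\ref{main}.

The linear theory of stability switches goes back to Cooke and Grossman \cite{CG}; see also Matsunaga \cite{Mat}. For a pendulum with delayed damping, Scholl, Gr\"oll and Hagenmeyer \cite{SGH} found the direction of the Hopf bifurcations. This gives cycles near the beginning of a restored window, which they continued numerically. Song and Wei \cite{SW} applied Wu's global Hopf theorem \cite{Wu} to a predator--prey system with a lag in the prey equation only.

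The usual way to confine a global branch is to exclude certain ratios of lag to period \cite{CMP}, by reduction to an ordinary differential equation \cite{KY}. We follow this scheme. For \eqref{log} integer ratios are easy to exclude, but that is not enough. Between two consecutive integers lie a destabilizing and a stabilizing Hopf point. Their crossing numbers cancel, so they could be joined by a bounded branch, and bounded branches do occur in other models with stability switches \cite{LLW}. Our main step, Theorem~\ref{half}, excludes half-integer ratios in the range of periods that is needed. We know of no earlier result that produces cycles throughout the restored windows of \eqref{model}.

\section{Stability windows for the quasi-polynomial}

The characteristic equation of \eqref{log} is
\begin{equation}\label{char}
\bigl(\lambda+\alpha\exp(-\lambda h)\bigr)\bigl(\lambda+\delta\exp(-\lambda h)\bigr)+\beta\gamma=0 .
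\end{equation}
Define
\[
\omega_\pm=\tfrac12\Bigl(\sqrt{(\alpha-\delta)^2+4\beta\gamma}\pm(\alpha+\delta)\Bigr),\qquad T_\pm=2\pi/\omega_\pm ,
\]
where $T_-$ is used only if $\omega_->0$, that is, if $bd>ef$. The \emph{windows} are
\[
I_0=[0,\tfrac14T_+),\qquad I_k=\{h:\ (k-\tfrac14)T_-<h<(k+\tfrac14)T_+\},\quad k\ge1 .
\]
If $\omega_-\le0$, we set $I_k=\emptyset$ for $k\ge1$. The next theorem is a standard computation in the manner of \cite{CG}, included because we need its details.

\begin{theorem}\label{lin}
All roots of \eqref{char} lie in the open left half-plane if and only if $h$ belongs to some $I_k$. If $\omega_->0$, imaginary roots occur only in the following cases, where $n=0,1,\dots$:

the simple pair $\pm i\omega_+$ crosses transversally to the right at $h=(n+\frac14)T_+$;

the simple pair $\pm i\omega_-$ crosses transversally to the left at $h=(n+\frac34)T_-$.

\noindent If $k\ge1$ and $I_k\neq\emptyset$, then $\alpha+\delta<\omega_0/k$.
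\end{theorem}

\begin{proof}
Zero is never a root, and for $h=0$ both roots are stable. For $\lambda=i\omega$, $\omega>0$, multiply \eqref{char} by $\exp(i\omega h)$ to get
\[
(\beta\gamma+\alpha\delta-\omega^2)\cos\omega h=0,\qquad
(\beta\gamma-\alpha\delta-\omega^2)\sin\omega h+(\alpha+\delta)\omega=0 .
\]
If $\omega^2=\beta\gamma+\alpha\delta$, the second equation fails, because then $(\alpha+\delta)\omega>2\alpha\delta$. Hence $s=\sin\omega h=\pm1$ and $(\omega-s\alpha)(\omega-s\delta)=\beta\gamma$. The derivative of the left side of \eqref{char} in $\lambda$ has imaginary part $2\omega-s(\alpha+\delta)\neq0$, and
\[
\operatorname{Re}\Bigl(\frac{d\lambda}{dh}\Bigr)^{-1}
=\frac{s}{\omega}\cdot\frac{(\omega-s\alpha)+(\omega-s\delta)}{\alpha(\omega-s\delta)+\delta(\omega-s\alpha)}
\]
has the sign of $s$. If $\omega_-\le0$, only $s=1$ occurs, and the first crossing is at $T_+/4$. If $\omega_->0$, then $\omega=\omega_\pm$ for $s=\pm1$, and counting crossings gives the windows.

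Finally, $I_k\ne\emptyset$ implies $4k(\omega_+-\omega_-)<\omega_++\omega_-$. Therefore $(16k^2-1)(\alpha+\delta)^2<4\beta\gamma$.
\end{proof}

The number of nonempty windows is arbitrarily large when $(\alpha+\delta)/\omega_0$ is small. For $k\ge2$ they lie in the range $\beta\gamma h^2>4\pi^2$, which is excluded in \cite{KMR}. So the conditions given there are not necessary for stability.

\section{Solutions whose lag is a multiple of half the period}

For a $T$-periodic function $u$, let $\av u$ be its mean and let $\osc u=\max u-\min u$. Periods need not be minimal unless we say so.

\begin{theorem}\label{half}
There is an absolute constant $\eta>0$ with the following property. If $\alpha+\delta\le\omega_0$ and $\min(\alpha,\delta)\le\eta\omega_0$, then \eqref{log} has no nonconstant $T$-periodic solution for which $T<3T_+$ and $2h/T$ is an integer.
\end{theorem}

The proof uses three lemmas.

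\begin{lemma}\label{bounds}
Let $(x,y)$ be a nonconstant $T$-periodic solution of \eqref{log}. Then $\av p=\av q=0$, so $x$ and $y$ have zeros, and
\begin{gather}
\av{|p|}\le\min(2,\tfrac12\osc x),\qquad \av{|q|}\le\min(2,\tfrac12\osc y),\label{L1}\\
\osc x\le\tfrac T2\bigl(\alpha\av{|p|}+\beta\av{|q|}\bigr),\qquad
\osc y\le\tfrac T2\bigl(\gamma\av{|p|}+\delta\av{|q|}\bigr).\label{osc}
\end{gather}
Moreover $T\ge4/\omega_+$, and $h/T$ is not an integer.
\end{lemma}

\begin{proof}
Averaging \eqref{log} gives $\av p=\av q=0$. If one of $x,y$ vanished identically, so would the other. So the range of $x$ is $[-x_-,x_+]$ with $x_\pm>0$. Bounding $|p|$ by its chord over the range of $p$, we get
\[
\av{|p|}\le\frac{2}{1/\max p+1/|\min p|}=\frac4{\coth(x_+/2)+\coth(x_-/2)} .
\]
Since $\coth u\ge\max(1,1/u)$ for $u>0$, this gives \eqref{L1}. Inequality \eqref{osc} follows from $2\osc x\le T\av{|x'|}$ and its analogue for $y$.

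Hence the positive vector $v=(\osc x,\osc y)^{\top}$ satisfies $v\le\frac T4\bigl(\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\bigr)v$. The Perron root of this matrix is $\omega_+$, so $T\omega_+\ge4$.

Volterra's function $H=\gamma(\exp x-1-x)+\beta(\exp y-1-y)$ satisfies
\begin{equation}\label{energy}
H'=-\alpha\gamma\,p\tilde p-\beta\delta\,q\tilde q .
\end{equation}
If $h/T$ is an integer, then $\tilde p=p$ and $\tilde q=q$. Averaging \eqref{energy} then forces $p\equiv0$ or $q\equiv0$, which is impossible.
\end{proof}

We also need coordinates in which the level curves of $H$ are circles. Let $\Gamma(x)=\sgn x\,\sqrt{2(\exp x-1-x)}$. This is a smooth function with $\Gamma'>0$. Put
\[
\xi=\sqrt\gamma\,\Gamma(x),\quad \zeta=\sqrt\beta\,\Gamma(y),\quad \kappa_1=\Gamma'(x),\quad \kappa_2=\Gamma'(y).
\]
Then $\xi^2+\zeta^2=2H$, and \eqref{log} becomes
\begin{equation}\label{polar}
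\xi'=-\omega_0\kappa_1\kappa_2\zeta-\alpha\kappa_1\tilde\kappa_1\tilde\xi,\qquad
\zeta'=\omega_0\kappa_1\kappa_2\xi-\delta\kappa_2\tilde\kappa_2\tilde\zeta .
\end{equation}
The elementary inequality behind Pinsker's inequality says that
\begin{equation}\label{pinsker}
\Theta(x):=\tfrac13(1+2\exp x)-\Gamma'(x)^2>0\quad(x\ne0),\qquad \Theta(x)\sim x^2/18\quad(x\to0).
\end{equation}
Indeed, with $u=\exp x$ we have $\Theta=2(1+2u)D(u)/(3\Gamma(x)^2)$, where
\[
D(u)=u-1-\log u-\frac{3(u-1)^2}{2(1+2u)},\qquad D(1)=0,\qquad D'(u)=\frac{(u-1)^3}{u(1+2u)^2}.
\]
Since $\av p=\av q=0$, every periodic solution satisfies
\begin{equation}\label{kappa}
\av{\kappa_1^2}=1-\av{\Theta(x)}\le1,\qquad \av{\kappa_2^2}=1-\av{\Theta(y)}\le1 .
\end{equation}

In the rest of this section $2h/T$ is odd. Thus $\tilde u(t)=u(t+\tau)$ with $\tau=T/2$. To use symmetries and limits, we allow a family of nonlinearities. Let $E_\sigma(u)=(\exp(\sigma u)-1)/\sigma$ and $E_0(u)=u$. For real $\sigma_1,\sigma_2$ consider
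\begin{equation}\label{S}
x'=-\alpha\tilde p-\beta q,\qquad y'=\gamma p-\delta\tilde q,\qquad p=E_{\sigma_1}(x),\quad q=E_{\sigma_2}(y),
\end{equation}
where $\beta,\gamma>0$, $\alpha,\delta\ge0$ and $\alpha+\delta>0$. We call a nonconstant $T$-periodic solution $z=(x,y)$ of \eqref{S} a \emph{half-period cycle}. The pair $(z,\tilde z)$ solves an analytic ordinary differential equation in $\mathbb R^4$, so $z$ is analytic. Identity \eqref{energy} holds with
\[
H=\gamma\int_0^xE_{\sigma_1}+\beta\int_0^yE_{\sigma_2}.
\]

\begin{lemma}\label{index}
Every half-period cycle satisfies $\av p=\av q=0$ and
\begin{equation}\label{balance}
\alpha\gamma\av{p\tilde p}+\beta\delta\av{q\tilde q}=0 .
\end{equation}
At all times $H=\tilde H$, $z\ne\tilde z$ and $z\ne0$. If $\sigma_1=\sigma_2=1$ and $T<3T_+$, then the winding number of $z$ about $0$ over $[0,T]$ is $\pm1$.
\end{lemma}

\begin{proof}
The first statements follow by averaging \eqref{S} and \eqref{energy}. By \eqref{energy}, $H-\tilde H$ is constant. It changes sign under the shift by $\tau$, so it is zero.

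The diagonal $z=\tilde z$ is invariant for the equation in $\mathbb R^4$. On it, \eqref{balance} would force $z\equiv0$. So $z\neq\tilde z$ at all times. Then $H=\tilde H$ gives $z\ne0$.

For $0\le\theta<1$ we have $H(\theta\tilde z)<H(\tilde z)=H(z)$, so $z-\theta\tilde z\ne0$. Thus $z$ has the same winding number $n$ as $z-\tilde z$. The latter function changes sign under the shift by $\tau$, so $n$ is odd.

Now let $\sigma_1=\sigma_2=1$, and let $\varphi$ be the polar angle of $(\xi,\zeta)$. By \eqref{polar} and $H=\tilde H$,
\[
\varphi'=\omega_0\kappa_1\kappa_2+\alpha\kappa_1\tilde\kappa_1\sin\varphi\cos\tilde\varphi-\delta\kappa_2\tilde\kappa_2\cos\varphi\sin\tilde\varphi .
\]
Average this together with its shift by $\tau$:
\[
\frac{2\pi n}T=\omega_0\av{\kappa_1\kappa_2}+\tfrac12\bigl\langle(\alpha\kappa_1\tilde\kappa_1-\delta\kappa_2\tilde\kappa_2)\sin(\varphi+\tilde\varphi)\bigr\rangle .
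\]
By \eqref{kappa} and the Cauchy--Schwarz inequality, $2\pi|n|/T\le\omega_0+\frac12(\alpha+\delta)\le\omega_+$. Hence $|n|<3$.
\end{proof}

The next lemma is the core of the paper. It needs no smallness assumption and no bound on the period.

\begin{lemma}\label{key}
If $\alpha\delta=0$, then \eqref{S} has no half-period cycle with winding number $\pm1$.
\end{lemma}

\begin{proof}
Since $-E_\sigma(-u)=E_{-\sigma}(u)$, the rotation $(x,y)\mapsto(y,-x)$ preserves the family \eqref{S} and exchanges $\alpha$ with $\delta$. So we may assume $\delta=0$. Suppose that such a cycle exists, and put $g=-(\beta/\alpha)q$. Then
\[
x'=\alpha(g-\tilde p),\qquad \sgn g'=-\sgn p,\qquad \av p=\av{p\tilde p}=0 .
\]
At a zero of $y$ we have $x\ne0$, and $y'$ has the sign of $x$. So $z$ always crosses the $x$-axis transversally and counterclockwise. Hence $g$ has exactly two zeros per period, both simple.

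\medskip\noindent\emph{Step 1. If $p(r)>0$ and $p(r)\ge\tilde p(r)$, and $r'$ is the first zero of $p$ after $r$, then $g(r')\le0$.}

Suppose $g(r')>0$. As $g$ decreases on $[r,r']$, we have $y<0$ there. From $x'(r')\le0$ we get $\tilde p(r')\ge g(r')>0$. So $U=x-\tilde x$ satisfies $U(r)\ge0>U(r')$. At the last zero of $U$ in $[r,r')$ we have $0\ge U'=\beta(\tilde q-q)$, and thus $\tilde y\le y<0$. Together with $x=\tilde x$ and $H=\tilde H$, this gives $z=\tilde z$, contrary to Lemma~\ref{index}.

\medskip\noindent\emph{Step 2. Records.}
For $m\in J=[\min p,\max p]$ define
\[
R_m(t)=\int_0^t\bigl[(p-m)(\tilde p-m)-m^2\bigr]\,ds .
\]
The integrand is $\tau$-periodic with mean zero, so $R_m$ is $\tau$-periodic. It is not constant. Otherwise a time with $p=m$ would give $m=0$, then $p\tilde p\equiv0$, and then $p\equiv0$ by analyticity. Call a point of global maximum of $R_m$ an \emph{$m$-record}.

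At an $m$-record, $(p-m)(\tilde p-m)=m^2$, so the two factors do not have opposite signs. They do not both vanish either. If they did, then $m=0$, $x=\tilde x=0$ and $y\tilde y<0$. This gives $x'\tilde x'<0$, so $R_0$ would be strictly decreasing near the record.

Call the record \emph{positive} or \emph{negative} according to the sign $\epsilon$ of $p+\tilde p-2m$. By analyticity, $R_m'>0$ immediately to the left of the record. So both factors have the sign $\epsilon$ there.

Let $x_m=E_{\sigma_1}^{-1}(m)$ and
\[
\Phi_m(t)=\alpha R_m(t)+\int_{x_m}^{x(t)}(E_{\sigma_1}(v)-m)\,dv .
\]
Then $\Phi_m\ge\alpha R_m$, with equality when $p=m$, and
\begin{equation}\label{Phi}
\Phi_m'=\alpha(p-m)(g-m)-\alpha m^2 .
\end{equation}
We claim the following.
\begin{itemize}
\item[$(*)$] If $t$ is an $m$-record of sign $\epsilon$, there is $s<t$ such that $\epsilon(p-m)>0$ on $[s,t)$ and $\epsilon(g(s)-m)>0$.
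\end{itemize}
To see this, let $(t_0,t)$ be the maximal interval ending at $t$ on which $\epsilon(p-m)>0$. Then $\Phi_m(t)\ge\alpha R_m(t)\ge\alpha R_m(t_0)=\Phi_m(t_0)$. By \eqref{Phi}, $\int_{t_0}^t(p-m)(g-m)\ge0$. Since $g$ is analytic and nonconstant, $(*)$ follows.

\medskip\noindent\emph{Step 3. A level with records of both signs.}
The levels that have a positive record form a closed subset of $J$, which contains $\min p$. The levels that have a negative record form a closed subset containing $\max p$. These two sets cover $J$, so they share a level $m$.

Take a positive $m$-record $t$ and a negative $m$-record $t'\in(t,t+\tau)$. Apply $(*)$ at $t$, $t'$, $t+\tau$ and $t'+\tau$. We get times
\[
s_1<t<s_2<t'<s_3<t+\tau<s_4<t'+\tau<s_1+T
\]
such that $p,g>m$ at $s_1,s_3$ and $p,g<m$ at $s_2,s_4$. Also $p>m$ on $[s_1,t)$ and on $[s_3,t+\tau)$.

Since $g$ has only two zeros per period, $m\ne0$. Using the symmetry $(x,y,\sigma_1,\sigma_2)\mapsto-(x,y,\sigma_1,\sigma_2)$, we may assume $m>0$. Then $g>0$ on one of the intervals $[s_1,s_3]$ and $[s_3,s_1+T]$. After replacing $t,t'$ by $t+\tau,t'+\tau$ if necessary, we have $g>0$ on $[s_1,s_3]$.

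\medskip\noindent\emph{Step 4. A level with no record.}
Define
\[
\mu=\min_{[t,t+\tau]}\max(p,g).
\]
Then $0<\mu<m$, so $\mu\in J$, and the minimum is attained in $(t,s_3)$. Let $t_1$ be the last time before $s_3$ with $g\le\mu$. Then $t_1>t$, $g(t_1)=\mu$ and $g'(t_1)\ge0$, so $p(t_1)\le0$. Let $t_0\in(t,t_1)$ be the last time before $t_1$ with $p=\mu$. Let $t_2$ be the first zero of $g$ after $t_1$.

On $(t_0,t_1]$ we have $p<\mu$, and hence $g\ge\mu$ by the definition of $\mu$. So $\Phi_\mu'<0$ there, by \eqref{Phi}. Next put
\[
K(s)=\frac\beta\gamma\int_{y(t_1)}^{y(s)}\bigl(E_{\sigma_2}(v)-q(t_1)\bigr)\,dv\ \ge0 .
\]
Then $K(t_1)=0$ and $K'=-\alpha p(g-\mu)$. Therefore $(\Phi_\mu+K)'=-\alpha\mu g\le0$ on $[t_1,t_2]$. It follows that
\begin{equation}\label{drop}
\Phi_\mu(s)<\Phi_\mu(t_0)=\alpha R_\mu(t_0)\qquad\text{for } t_1\le s\le t_2 .
\end{equation}

Suppose that there is a negative $\mu$-record. We may take it in $(t,t+\tau]$. Since $p(t)>\mu$, $(*)$ gives a time in $(t,t+\tau)$ with $p<\mu$ and $g<\mu$. This contradicts the definition of $\mu$.

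Suppose that there is a positive $\mu$-record $r$. Shifting by a multiple of $\tau$, we arrange that $p(r)\ge\tilde p(r)>\mu$ and $t_1<r<t_1+T$. Since $\Phi_\mu(r)\ge\alpha R_\mu(r)\ge\alpha R_\mu(t_0)$, inequality \eqref{drop} gives $r>t_2$. By $(*)$ there is $s<r$ with $g(s)>\mu$ and $p>\mu$ on $[s,r]$. There are two cases.

If $s\le t_2$, then $p>\mu$ on $[t_2,r]$, so $g\le0$ there. By \eqref{Phi} and \eqref{drop}, $\Phi_\mu(r)<\Phi_\mu(t_2)<\alpha R_\mu(t_0)$. This is a contradiction.

If $s>t_2$, then $g>0$ on $[s,t_1+T]$, because $g$ has only two zeros per period. As $p(t_1+T)\le0$, the first zero of $p$ after $r$ lies in this interval. This contradicts Step~1.

So the continuous periodic function $R_\mu$ has no maximum, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{half}]
Even values of $2h/T$ are excluded by Lemma~\ref{bounds}. For odd values we first derive bounds that do not depend on the ratio $\beta/\gamma$.

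Consider a half-period cycle with $\sigma_1=\sigma_2=1$. The functions $U=x-\tilde x$ and $X=x+\tilde x$ satisfy
\[
U'=\alpha(p-\tilde p)-\beta(q-\tilde q),\qquad X'=-\alpha(p+\tilde p)-\beta(q+\tilde q).
\]
Multiply these equations by $\sgn U$ and $\sgn X$ respectively, and average:
\[
\alpha\av{|p-\tilde p|}\le2\beta\av{|q|},\qquad \alpha\av{(p+\tilde p)\sgn X}\le2\beta\av{|q|}.
\]
Pointwise, $|p|+|\tilde p|\le(p+\tilde p)\sgn X+2|p-\tilde p|$. Hence $\alpha\av{|p|}\le3\beta\av{|q|}$. In the same way $\delta\av{|q|}\le3\gamma\av{|p|}$. Now \eqref{L1} and \eqref{osc} give
\begin{equation}\label{unif}
\osc x\le\beta T\min(4,\osc y),\qquad \osc y\le\gamma T\min(4,\osc x).
\end{equation}

Suppose that no $\eta$ exists. Rescale time so that $\omega_0=1$. We then have a sequence of systems with $\alpha+\delta\le1$ and $\min(\alpha,\delta)\to0$, each having a half-period cycle with $T<3T_+$. Here $1\le\omega_+\le2$, so $2\le T\le6\pi$. By Lemma~\ref{index} the winding numbers are $\pm1$.

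Write $x=\sigma_1u$ and $y=\sigma_2v$, where $(\sigma_1,\sigma_2)=\varrho(\sqrt\beta,\sqrt\gamma)$ and $\varrho>0$ is chosen so that $\max_t\max(|u|,|v|)=1$. Then $(u,v)$ solves \eqref{S} with exponents $\sigma_1,\sigma_2$ and with $\beta,\gamma$ replaced by $1$. By \eqref{unif},
\[
\osc x\le4T^2,\quad\osc y\le4T^2,\quad \osc u\le T\osc v,\quad \osc v\le T\osc u .
\]
As $u$ and $v$ have zeros, both $\osc u$ and $\osc v$ are at least $1/T$. So $\sigma_1,\sigma_2\le4T^3$. Along a subsequence, $\alpha,\delta,\sigma_1,\sigma_2,T$ converge and $(u,v)$ converges in $C^1$. The limit is a nonconstant periodic solution of the limiting equations \eqref{S}, in which $\alpha\delta=0$.

If $\alpha+\delta>0$ in the limit, then the limit is a half-period cycle. It avoids the origin, so its winding number is $\pm1$. This contradicts Lemma~\ref{key}.

If $\alpha=\delta=0$ in the limit, then the limit runs along a level curve of $H$, and it does so exactly once per period. So $p$ has one interval of strict increase and one of strict decrease per period. Choose a time at which $p=\tilde p$, and call the common value $m$. Then $(p-m)(\tilde p-m)<0$ except at two times per period. Hence
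\[
\av{p\tilde p}=\av{(p-m)(\tilde p-m)}-m^2<0 .
\]
Likewise $\av{q\tilde q}<0$. Both inequalities hold for all late terms of the subsequence, and this contradicts \eqref{balance}.
\end{proof}

\section{Oscillations of the two industries in the restored windows}

\begin{theorem}\label{main}
There are absolute constants $\eta>0$, $k_0$ and $C$ for which the following assertions hold.

\medskip\noindent\textup{Assertion A.} Suppose that
\begin{equation}\label{hyp}
\min(eP^*,fQ^*)\le\eta\sqrt{bdP^*Q^*};
\end{equation}
this is automatic if $ef=0$. Then for every $k\ge1$ and every $h\in I_k$, system \eqref{model} has at least $\lceil k/2\rceil$ nonconstant positive periodic solutions, no two of which are time shifts of each other. In particular, the equilibrium can be both linearly stable and globally attracting only if $h<\pi/(2\omega_+)$.

\medskip\noindent\textup{Assertion B.} Let the coefficients be arbitrary, let $k\ge k_0$ and let $h\in I_k$. Then \eqref{hyp} holds, and one of these periodic solutions satisfies
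\[
|\log(P(t)/P^*)|+|\log(Q(t)/Q^*)|\le C/\sqrt k\qquad\text{for all }t .
\]
\end{theorem}

We use the global Hopf theorem of Wu \cite[Theorem 3.3]{Wu} in the following form. Let $\Sigma$ be the closure, in $C(\mathbb R/\mathbb Z,\mathbb R^2)\times(0,\infty)^2$, of the set of triples $(Z,h,T)$ such that $Z(t/T)$ is a nonconstant solution of \eqref{log}. A \emph{center} is a triple $(0,h,T)$ such that $2\pi i\ell/T$ is a root of \eqref{char} for some integer $\ell\ge1$. Every point of $\Sigma$ with constant $Z$ is a center.

The \emph{first crossing number} of a center is zero if $2\pi i/T$ is not a root. If $2\pi i/T$ is a simple root that crosses transversally, it is $\pm1$ according to the direction of crossing. The theorem states that a center with nonzero first crossing number belongs to $\Sigma$, and that the first crossing numbers of the centers in a compact connected component of $\Sigma$ add up to zero. Its hypotheses hold here: the right side of \eqref{log} is smooth, $0$ is its only equilibrium, $\lambda=0$ is never a root, and by Theorem~\ref{lin} the centers are isolated and all crossings are transversal.

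\begin{proof}[Proof of Assertion A]
Take $\eta$ from Theorem~\ref{half}, and fix $h_*\in I_k$. By Theorem~\ref{lin}, $\omega_->0$ and $\alpha+\delta<\omega_0$, so Theorem~\ref{half} applies. For $j=k,\dots,2k-1$ consider the triangle
\[
\Omega_j=\Bigl\{(h,T):\ \frac j2<\frac hT<\frac{j+1}2,\quad 0<h<h_*\Bigr\}.
\]
On its closure,
\[
T\le\frac{2h_*}{k}<\frac{4k+1}{2k}\,T_+<3T_+ .
\]
At a center, $h/T$ is an odd integer divided by $4\ell$, so $2h/T$ is not an integer. Together with Theorem~\ref{half}, this shows that $\Sigma$ has no point over the two sides of $\Omega_j$ on which $h/T=j/2$ or $h/T=(j+1)/2$.

By Theorem~\ref{lin}, exactly one center with nonzero first crossing number lies between these two rays. It has $h=(2j+1)T/4$, with $T=T_+$ for even $j$ and $T=T_-$ for odd $j$. It lies over $\Omega_j$, because $(2j+1)T/4\le(k-\frac14)T_-<h_*$. Let $\mathcal C_j$ be its component in $\Sigma$.

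Suppose that $\mathcal C_j$ has no point over the third side, $h=h_*$. Then all of $\mathcal C_j$ lies over $\Omega_j$. By Lemma~\ref{bounds}, on $\mathcal C_j$ we have
\[
4/\omega_+\le T\le3T_+,\qquad |x|\le T(\alpha+\beta),\qquad |y|\le T(\gamma+\delta).
\]
So $\mathcal C_j$ is compact, by \eqref{log} and the Arzel\`a--Ascoli theorem. Its first crossing numbers add up to $\pm1$, contrary to Wu's theorem.

Hence $\mathcal C_j$ has a point over the third side. This point is not a center, since $h_*\in I_k$. We obtain a nonconstant solution with lag $h_*$ and a period $T_j$ such that
\begin{equation}\label{periods}
\frac{2h_*}{j+1}<T_j<\frac{2h_*}{j}.
\end{equation}

The $k$ numbers $T_j$ are distinct. They lie in an interval of length $h_*/k<\frac54T_+<8/\omega_+$. By Lemma~\ref{bounds}, every minimal period is at least $4/\omega_+$. So one orbit accounts for at most two of the $T_j$, and there are at least $\lceil k/2\rceil$ orbits. The last sentence of Assertion~A now follows from Theorem~\ref{lin}.
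\end{proof}

\begin{proof}[Proof of Assertion B]
Rescale time so that $\omega_0=1$. Below, $C$ denotes varying positive absolute constants, and $k$ exceeds a sufficiently large absolute constant. By Theorem~\ref{lin}, $\alpha+\delta<1/k$, so \eqref{hyp} holds. Take the solution \eqref{periods} with $j=2k-1$. Its period satisfies
\[
T<\frac{4k+1}{4k-2}\,T_+\le2\pi\Bigl(1+\frac3{2k}\Bigr).
\]
For large $k$ we have $(\alpha+\delta)T\le2$. So \eqref{L1} and \eqref{osc} give
\[
\osc x\le\beta T\min(2,\tfrac12\osc y),\qquad \osc y\le\gamma T\min(2,\tfrac12\osc x).
\]
Hence $|x|,|y|\le T^2\le C$, and therefore $C^{-1}\le\kappa_1,\kappa_2\le C$.

Write $(\xi,\zeta)=r(\cos\varphi,\sin\varphi)$. By \eqref{polar}, $|r'|\le(C/k)\max r$ wherever $r>0$. For large $k$ this gives $\min r\ge\frac12\max r$. Using \eqref{polar} again, we get $|\varphi'-\kappa_1\kappa_2|\le C/k$, and so $C^{-1}\le\varphi'\le C$. Thus $\varphi$ increases by at least $2\pi$ over a period. It follows that
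\[
\av{\cos^2\varphi}\ge C^{-1},\qquad \av{\sin^2\varphi}\ge C^{-1},\qquad
\av{\kappa_1\kappa_2}\ge\frac{2\pi}T-\frac Ck\ge1-\frac Ck .
\]
By \eqref{kappa}, the last inequality gives $\av{\Theta(x)}+\av{\Theta(y)}\le C/k$. On the bounded range of $x$, the functions $\Theta(x)$, $\Gamma(x)^2$ and $x^2$ are comparable, by \eqref{pinsker}. Since $\Gamma(x)=r\cos\varphi/\sqrt\gamma$, we conclude that
\[
\max x^2\le C\max r^2/\gamma\le C\av{\Gamma(x)^2}\le C/k .
\]
The same argument applies to $y$.
\end{proof}

\section{Conclusions}

1. Under condition \eqref{hyp}, a longer lag can make the balance between the two industries stable again, but only locally. For every lag in a restored window, some positive initial histories lead to oscillations that never decay.

2. For May's model ($f=0$), and for the model with $e=0$, this holds for all coefficients that admit a positive equilibrium, and in all restored windows.

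3. For arbitrary coefficients and $k\ge k_0$, the basin of the equilibrium in the $k$-th window omits a history at logarithmic distance at most $C/\sqrt k$. Late windows therefore tolerate only small disturbances, whatever the coefficients are.

4. One case is left open: the windows with $1\le k<k_0$ when both $\alpha$ and $\delta$ exceed $\eta\omega_0$. It would follow from an extension of Lemma~\ref{key} to $\alpha\delta>0$. The constant $\eta$ comes from a compactness argument, and we have not computed it. We make no claim about the stability of the periodic solutions, or about global attraction in the initial window $I_0$.

\end{document}
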